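# Why Does an Approximate Model Help Only So Much? A Three-Coin Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Yin and Yang (2019) bounded the number of samples needed to learn an $\varepsilon$-optimal policy of a discounted Markov decision process (MDP) when a nearby model is known. Their upper and lower bounds have the form $N(1-\gamma)^{-3}\varepsilon^{-2}\log(1/\delta)$, where $N$ counts actions that are nearly optimal in the known model. The difficult half is the lower bound, which must handle adaptive sampling. We replace its entire probabilistic argument by an algebraic identity between three coins, the Cauchy–Schwarz inequality and convexity. No maximal inequality, relative entropy or stopping-time theorem is needed, and the result bounds the lower tail of the sample count as well as its mean. We also prove the upper bound. Both theorems keep their original thresholds and accuracy ranges. We make explicit three qualifications that the original proofs rely on, and give counterexamples to the unqualified statements.

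## 1 Introduction

Samples are often the scarcest resource in reinforcement learning (RL), and a simulator is a natural substitute for them. An imperfect simulator can rule out clearly bad actions, but it cannot rank actions whose values are close. Feng, Yin and Yang (2019), henceforth FYY, made this precise for a known model $\mathcal M_0$ within total-variation (TV) distance $\beta$ of the true model $\mathcal M$. Exploring the actions within a gap $\overline C$ of optimal in $\mathcal M_0$ suffices, and exploring those within a gap $\underline C_s$ can be unavoidable.

The first claim is a perturbation estimate. The proof of the second takes several pages, mostly spent controlling a likelihood ratio after a random number of samples. This raises a question:

> *How little is needed to prove that nearly optimal actions must be sampled?*

Our answer rests on one observation. Given coins of biases $q$ and $q'$, there are a third bias $q''$ and a number $\rho$ such that
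$$q^2=\rho\, q'q'',\qquad (1-q)^2=\rho\,(1-q')(1-q'').$$
Multiply these identities along a run $\omega$ of an algorithm that tosses the coin $t$ times. The three probabilities of that run then satisfy $\mathbb P(\omega)^2=\rho^{\,t}\,\mathbb P'(\omega)\mathbb P''(\omega)$. This holds for each run separately, so it does not matter how the algorithm chooses its queries or when it stops. Summing over runs by Cauchy–Schwarz, and then over actions, gives the lower bound.

### 1.1 Related Work

FYY use a family of MDPs like that of Azar et al. (2013), and they follow the bandit argument of Mannor and Tsitsiklis (2004). They truncate the sample count, apply Doob's maximal inequality, and bound three factors of a likelihood ratio on the intersection of three events. Zurek and Chen (2026) still cite FYY for the adaptive lower bound of this order. Their own sharper bound, like the Fano argument in Chen et al. (2026), concerns nonadaptive sampling. Lyu et al. (2025) study a related problem with predicted transition matrices.

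We know of no later proof of FYY's theorem. The simplest existing method we know for such bounds is the relative-entropy method of Kaufmann et al. (2016), which Domingues et al. (2021) apply to episodic MDPs without a prior model. The latter paper is the closest to ours. From it we take a reference model in which the competing actions tie, and the summation over actions that the output does not choose. Such reference models already appear in Auer et al. (2002). We dispense with its information-theoretic lemmas.

The third coin is a classical exponential tilt. Lemma 4 amounts to Cauchy–Schwarz combined with a case of Wald's (1944) fundamental identity, in the change-of-measure form of Bahadur (1958). Three distributions also appear in Hoeffding's (1960) bounds for sequential tests, and Simchowitz et al. (2017) use tilts in a different way for bandit lower bounds. Our contribution is the resulting proof of FYY's theorem, not tilting itself.

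For the upper bound, Lemma 1 condenses FYY's own argument. Lemma 2 supplies a step that they assert without proof. It uses a sampled version of Schweitzer's (1971) transformation of semi-Markov decision processes.

**Outline.** Section 2 fixes notation and Section 3 states the theorems. Section 4 derives them from four lemmas, which are proved in Appendix A. Section 5 compares the proofs and explains the qualifications, and Section 6 concludes.

## 2 Preliminary

We write $h=1-\gamma$. The notation $\widetilde O$ suppresses logarithmic factors. In upper bounds, $\log(1/\delta)$ is understood to be at least $1$.

**Markov Decision Process.** An MDP has a finite state set $\mathcal S$, finite action sets $\mathcal A^s$, transitions $p(s'|s,a)$, rewards $r(s,a,s')\in[0,1]$ and a discount $\gamma\in(0,1)$. The states with at least two actions form $\mathcal S'$. A policy $\pi$ selects one action in each state. The discounted values $V^\pi,V^*,Q^*$ have their usual meanings, and $\pi$ is $\varepsilon$-optimal if $V^\pi\ge V^*-\varepsilon$ everywhere. A subscript $0$ refers to $\mathcal M_0$. The set $\mathcal A_0^s(c)$ consists of the actions that are optimal at $s$ in $\mathcal M_0$, together with those satisfying $V_0^*(s)-Q_0^*(s,a)<c$.

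**TV-distance.** The ball $B_{\rm TV}(\mathcal M_0,\beta)$ contains the MDPs with the same states, actions and discount as $\mathcal M_0$ for which $\|r-r_0\|_\infty\le\beta$ and $\|p(\cdot|s,a)-p_0(\cdot|s,a)\|_1\le\beta$ for all $(s,a)$.

**Generative Model.** A sample is a query $(s,a)$, answered by a fresh draw $s'\sim p(\cdot|s,a)$ and its reward. Algorithms may be randomized, and they may choose their queries and stopping time adaptively.

**Near-Optimal RL Algorithm.** An algorithm is near-optimal if on every MDP, with probability at least $1-\delta$, it outputs an $\varepsilon$-optimal policy within
$$\widetilde O\Big(h^{-3}\varepsilon^{-2}\log(1/\delta)\sum_{s\in\mathcal S}|\mathcal A^s|\Big)\tag{1}$$
samples. As in FYY, such an algorithm is an input to the transfer procedure. For constructions, see Sidford et al. (2018) and Li et al. (2020).

**Hard Priors.** FYY's lower bound concerns the following priors. Each state $x\in\mathcal S'$ has $L\ge2$ actions. Action $a$ pays $1$ and leads to its own single-action state $y(x,a)$. With probability $q_0(x,a)$, this state returns to itself and pays $1$. Otherwise it pays $0$ and moves to an absorbing state with no reward.

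We call $\theta=1-\gamma q\in[h,1]$ the *rate* of a loop of probability $q$, so that $Q_0^*(x,a)=1/\theta_0(x,a)$. The prior is *hard* if
$$0<\beta<2,\qquad \gamma>\max\{0.4,\,1-10\beta\},\qquad h<\frac1{V_0^*(x)}<\frac{4h}3\quad(x\in\mathcal S').\tag{2}$$
These are the conditions of FYY's Section 4.2, where the last one is written $\frac{4\gamma-1}{3\gamma}<\max_a q_0(x,a)<1$.

## 3 Main Results

**Problem 1.** A learner knows $\mathcal M_0$ and $\beta$, and can sample an unknown $\mathcal M\in B_{\rm TV}(\mathcal M_0,\beta)$. It is *correct* if, for each such $\mathcal M$, it outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$. How many samples does a correct learner need?

FYY's procedure is as follows.

> **Algorithm 1.** *Input:* $\mathcal M_0$, $\beta$, $\varepsilon$, $\delta$ and a near-optimal algorithm.
> 1. Compute $Q_0^*$ and set $\overline C=\min\{2/h,\,2\beta/h^2\}-\varepsilon h/2$.
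> 2. Let $\mathcal M^c$ be $\mathcal M$ restricted to the action sets $\mathcal A_0^s(\overline C)$.
> 3. Run the given algorithm on $\mathcal M^c$ with accuracy $\varepsilon/2$ and failure probability $\delta$, and return its policy.

Let $\overline N$ be the sum of $|\mathcal A_0^s(\overline C)|$ over the states where this set has at least two elements. Thus $\overline N\le\sum_{s\in\mathcal S'}|\mathcal A_0^s(\overline C)|$.

**Theorem 1 (Main Result – Upper Bound).** *Let $\varepsilon>0$ and $\delta\in(0,1)$. Assume either that the mean one-step rewards of $\mathcal M$ and $\mathcal M_0$ differ by at most $\beta$, or that $\gamma\ge1/2$. Run Algorithm 1 with any near-optimal algorithm, converted as in Lemma 2. With probability at least $1-\delta$, it outputs an $\varepsilon$-optimal policy of $\mathcal M$ within*
$$\widetilde O\Big(\frac{\overline N}{(1-\gamma)^3\varepsilon^2}\log\frac1\delta\Big)$$
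*samples.*

The condition on mean rewards is automatic when rewards do not depend on the next state.

For the lower bound we use FYY's constants. With $V=V_0^*(s)$, they are
$$\varepsilon_0=\frac{\beta\gamma\min_{x\in\mathcal S'}V_0^*(x)^2}{16}\min\Big\{\frac\beta2,\frac h{3\gamma}\Big\},$$
$$\underline C_s=\begin{cases}V-\dfrac{9}{12h-64h^2\varepsilon+4.5\beta\gamma},&\text{if }\dfrac\beta2+\dfrac{4\gamma-1}{3\gamma}\ge1,\\[2ex] V-\dfrac{V^2}{V+\beta\gamma V^2+4\varepsilon(1+\gamma\beta V/2)^2},&\text{otherwise.}\end{cases}$$
Call $(x,a)$ *contested* if $a\in\mathcal A_0^x(\underline C_x)$ and this set has at least two elements. Let $\underline N$ be the number of contested pairs.

**Theorem 2 (Main Result – Lower Bound).** *Let $\mathcal M_0$ be a hard prior, $0<\varepsilon<\varepsilon_0$, $0<\delta<1/40$ and $\underline N>0$. Put $\kappa=2\cdot10^6h^3\varepsilon^2$. There is an $\mathcal M_1\in B_{\rm TV}(\mathcal M_0,\beta)$ on which the sample count $T$ of every correct learner satisfies*
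$$\mathbb E_1\,e^{-\kappa T/\underline N}\le2\sqrt\delta.\tag{3}$$
*Consequently,*
$$\mathbb E_1T\ \ge\ \frac{\underline N}{2\kappa}\log\frac1{4\delta}\ =\ \Omega\Big(\frac{\underline N}{(1-\gamma)^3\varepsilon^2}\log\frac1\delta\Big),\tag{4}$$
*and $T\le\frac{\underline N}{4\kappa}\log\frac1{4\delta}$ with probability at most $(4\delta)^{1/4}$.*

FYY's statements omit three qualifications made here: the reward condition, the restriction to hard priors, and the exclusion of singleton sets from $\underline N$. Their proofs use the first two, and they obtain no samples from a singleton set. Section 5.2 shows that none of the three can simply be deleted.

## 4 Analysis

We state the lemmas here and deduce the theorems from them. The lemmas are proved in Appendix A.

### 4.1 Proofs of the Upper Bound

The first lemma says that discarding actions loses little value.

**Lemma 1.** *Under the assumptions of Theorem 1, some policy of $\mathcal M^c$ is $\varepsilon/2$-optimal in $\mathcal M$.*

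Together with (1), this already gives the bound with a sum over all of $\mathcal S$, which is what FYY's argument establishes. Their statement sums only over $\mathcal S'$. That needs a reason, because the unknown transitions of single-action states affect which actions are good elsewhere.

**Lemma 2.** *Every near-optimal algorithm can be converted into one that satisfies (1) with $\mathcal S'$ in place of $\mathcal S$.*

*Proof of Theorem 1.* Apply Lemma 2 to $\mathcal M^c$, whose states with at least two actions carry $\overline N$ actions in total. By Lemma 1, an $\varepsilon/2$-optimal policy of $\mathcal M^c$ is $\varepsilon$-optimal in $\mathcal M$. ∎

### 4.2 Proofs of the Lower Bound

**Hypotheses of $\mathcal M$.** We make the contested actions at each state tie, and then favor one of them by raising its loop probability. For $q,q'\in(0,1)$ define
$$\rho(q,q')=\frac{q^2}{q'}+\frac{(1-q)^2}{1-q'}=1+\frac{(q-q')^2}{q'(1-q')}.$$

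**Lemma 3.** *Under the assumptions of Theorem 2, the ball $B_{\rm TV}(\mathcal M_0,\beta)$ contains a model $\mathcal M_1$, and a model $\mathcal M_{x,a}$ for each contested pair, such that:*

1. *$\mathcal M_{x,a}$ differs from $\mathcal M_1$ only in the loop probability at $y(x,a)$, which changes from $q$ to $q'$ with $\rho(q,q')\le e^\kappa$;*
2. *every $\varepsilon$-optimal policy of $\mathcal M_{x,a}$ chooses $a$ at $x$.*

**Three Coins.** The next lemma is the only place where we reason about how a learner samples.

**Lemma 4.** *Suppose two MDPs differ only in the transition at one state-action pair, which has two outcomes, with probabilities $(q,1-q)$ and $(q',1-q')$ respectively, where $q,q'\in(0,1)$. Let $\mathbb P,\mathbb P'$ be the two laws of an algorithm's run, and let $t$ count its queries to that pair. For every set $E$ of halting runs,*
$$\mathbb E\big[\mathbf 1_E\,\rho(q,q')^{-t/2}\big]\le\sqrt{\mathbb P'(E)}.$$

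*Proof of Theorem 2.* For a contested pair, let $T_{x,a}$ count the queries to $y(x,a)$. Let $E_{x,a}$ be the event that the learner halts with $\pi(x)\ne a$. In $\mathcal M_{x,a}$ this is an error, so it has probability at most $\delta$. Lemmas 3 and 4 give
$$\mathbb E_1\sum_{(x,a)\text{ contested}}\mathbf 1_{E_{x,a}}\,e^{-\kappa T_{x,a}/2}\le\underline N\sqrt\delta.$$
A policy chooses one action per state, so on a halting run at least $\underline N/2$ of the events occur. The corresponding counts $T_{x,a}$ have average at most $2T/\underline N$. By convexity, the sum is at least $(\underline N/2)e^{-\kappa T/\underline N}$. This also holds on a run that never halts, where we set $T=\infty$. Hence (3) follows.

Jensen's inequality turns (3) into (4), and Markov's inequality turns it into the tail bound. ∎

## 5 Further Discussion

### 5.1 Comparison of the Proofs

Each method needs a construction like Lemma 3 to stay inside the TV ball. They differ in what comes after it.

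| Method | Steps after the construction | Quantity bounded |
|---|---|---|
| FYY | Truncation; Doob's inequality; intersection of three events; three likelihood-factor estimates; change of measure | $\mathbb E T$ |
| Relative entropy, as in Domingues et al. | Chain rule at a stopping time; data processing; an upper and a lower estimate of binary relative entropy | $\mathbb E T$ |
| Three coins | One identity; Cauchy–Schwarz; convexity | $\mathbb E T$ and the lower tail of $T$ |

Our construction also covers a larger set of actions. FYY's appendix derives the second formula for $\underline C_s$ with $-4\varepsilon$, whereas their theorem has $+4\varepsilon$. Changing loop probabilities alone cannot reach this larger threshold. A small rescaling of rewards does, so Lemma 3 covers the formula as stated.

### 5.2 Why the Qualifications Are Needed

**Rewards.** Let $\gamma=\beta=0.1$. At one state, let two actions each lead with probabilities $(0.5,0.5)$ to two absorbing states of value zero. Their rewards are $(1,0.2)$ and $(0.7,0)$. The gap is $0.25>\overline C$, so Algorithm 1 discards the second action. The ball contains the model with probabilities $(0.45,0.55)$ and $(0.55,0.45)$ and rewards $(0.9,0.1)$ and $(0.8,0.1)$. Its action values are $0.46$ and $0.485$, so the algorithm fails for $\varepsilon<0.025$.

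**The prior.** Let $\mathcal M_0$ have one state and $L$ actions of reward $1$. All actions are contested, yet $L$ samples reveal $\mathcal M$ exactly. Thus (4) cannot hold for arbitrary priors.

**Singletons.** Take the hard prior with $\gamma=0.9$, $\beta=0.02$ and two actions of values $8$ and $2$ at every $x\in\mathcal S'$. Since $\overline C<4$, Lemma 1 shows that no samples are needed. The unrestricted sum $\sum_{x\in\mathcal S'}|\mathcal A_0^x(\underline C_x)|$ is nevertheless positive.

## 6 Conclusion and Future Work

Adaptive sampling adds no difficulty to FYY's lower bound once three models are compared run by run. The argument also shows that a correct learner can only rarely stop early. It would be interesting to find constructions like Lemma 3 around general priors, where the answer must depend on more than the value gaps.

## A Proofs of the Main Results

### A.1 Proofs of the Upper Bound

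*Proof of Lemma 1.* The Bellman optimality operator of $\mathcal M$ moves $Q_0^*$ by at most $\beta/h$. If mean rewards differ by at most $\beta$, the bound is $\beta+\gamma\beta/h=\beta/h$. If $\gamma\ge1/2$, it is $\beta+\beta/(2h)\le\beta/h$, because $r_0+\gamma V_0^*\in[0,1/h]$ and $p-p_0$ sums to zero. The operator is a $\gamma$-contraction and all values lie in $[0,1/h]$, so
$$\|Q^*-Q_0^*\|_\infty\le c:=\min\{1/h,\ \beta/h^2\}.$$

At each state $s$, take an action $a$ that is optimal in $\mathcal M$. Set $\pi(s)=a$ if $a$ is retained. Otherwise let $\pi(s)$ be optimal in $\mathcal M_0$, so that $Q_0^*(s,\pi(s))-Q_0^*(s,a)\ge\overline C$. In both cases
$$V^*(s)-Q^*(s,\pi(s))\le2c-\overline C=\varepsilon h/2.$$
Hence $\|V^*-V^\pi\|_\infty\le\varepsilon h/2+\gamma\|V^*-V^\pi\|_\infty$, as required. ∎

*Proof of Lemma 2.* We simulate an MDP on $\mathcal S'$ with nearly the same values. Put $n=\sum_{s\in\mathcal S'}|\mathcal A^s|$ and $\eta=\varepsilon h/8$. Assume $n>0$ and $\varepsilon<1/h$, since otherwise any policy works. Let $C$ be a large absolute constant.

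*Excursions.* After each sample, toss an independent coin that *kills* with probability $h$. An excursion from $(s,a)$, with $s\in\mathcal S'$, takes action $a$ and then follows the forced actions until it is killed or arrives alive in $\mathcal S'$. Let $\tau\ge1$ be its mean length, $\tau\mu$ its mean total reward, and $P(s')$ its probability of ending alive at $s'$. These quantities depend on $(s,a)$, and $\mu\in[0,1]$.

Summing over the step at which the kill occurs shows that the excursion is killed with probability $h\tau$. It also shows that, given a kill, the last reward has mean $\mu$.

For $a=\pi(s)$ we have $V^\pi(s)=\tau\mu+\sum_{s'}P(s')V^\pi(s')$. Write $\Delta V(s)=\sum_{s'}P(s')(V(s')-V(s))$. Since $\sum_{s'}P(s')=1-h\tau$,
$$hV^\pi=\mu+\tau^{-1}\Delta V^\pi\quad\text{on }\mathcal S'.\tag{5}$$

*Estimation.* From each of the $n$ pairs, run excursions until $k=\lceil C\eta^{-2}\log(2n/\delta)\rceil$ of them have been killed. Let $\hat\mu$ be the average last reward of the killed excursions. Let $G$ be the number of excursions run, and put $\lambda=\min\{1,hG/k\}$. The variable $G$ is a sum of $k$ independent geometric variables of mean $1/(h\tau)$. By the Hoeffding and Chernoff bounds, with probability at least $1-\delta/4$, all pairs satisfy
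$$|\hat\mu-\mu|\le\eta,\qquad|\lambda\tau-1|\le\eta.\tag{6}$$

*Simulation.* Define an MDP on $\mathcal S'$ with discount $\hat\gamma=1/(1+h)$ and rewards $\hat\gamma\hat\mu$. To sample its transition from $(s,a)$, run a fresh excursion with probability $\lambda$, and move to its endpoint if it ends alive. In all other cases stay at $s$. The Bellman equation of this MDP rearranges to
$$h\hat V^\pi=\hat\mu+\lambda\Delta\hat V^\pi.$$
By (5), $|\tau^{-1}\Delta V^\pi|\le1$. On the event (6), the difference $W=V^\pi-\hat V^\pi$ therefore satisfies $|hW-\lambda\Delta W|\le2\eta$. We have $\Delta W\le0$ at a maximum of $W$ and $\Delta W\ge0$ at a minimum. Thus $\|W\|_\infty\le2\eta/h=\varepsilon/4$ for every $\pi$.

Run the given algorithm on the simulated MDP with accuracy $\varepsilon/2$ and failure probability $\delta/4$. Since $1-\hat\gamma\ge h/2$, we may cap it at $J=\widetilde O(nh^{-3}\varepsilon^{-2}\log(1/\delta))$ queries. When it succeeds, its output is $\varepsilon$-optimal on $\mathcal S'$ in the original MDP. It is then $\varepsilon$-optimal everywhere, because all policies act alike until they reach $\mathcal S'$.

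*Cost.* Estimation produces exactly $nk$ kills. Under (6), each simulated query produces a kill with conditional probability $\lambda h\tau\le2h$. By the Chernoff bound, except with probability $\delta/4$, the total number of kills is at most
$$R=nk+C\big(hJ+\log(2/\delta)\big).$$
Regard the killing coins as an infinite sequence tossed in advance. Except with probability $e^{-R/4}\le\delta/4$, its first $\lceil2R/h\rceil$ entries contain more than $R$ kills. Outside the four failure events, the number of samples is therefore at most $\lceil2R/h\rceil=\widetilde O(nh^{-3}\varepsilon^{-2}\log(1/\delta))$. ∎

### A.2 Proofs of the Lower Bound

*Proof of Lemma 3.* Put $b=\gamma\beta/2$ and $m=\min\{b,h/3\}$. Moving a rate by at most $b$ within $[h,1]$ respects the TV constraint. We treat each $x\in\mathcal S'$ separately. Write $V=V_0^*(x)$ and set
$$u=1/V+m,\qquad d=4\varepsilon u^2,\qquad z=\min\{u+2d,\ 0.96\}.$$
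Here $1/z$ will be the tied value and $d$ the change of rate. The cap $0.96$ keeps loop probabilities away from zero.

By (2), we have $h<0.6$, $b>\beta/5$, $m>h/50$, $h+m<u<5h/3$ and $uV<4/3$. The hypothesis $\varepsilon<\beta mV^2/16$ then gives $d<4\beta m/9$. Consequently,
$$d<8m/9,\qquad 2d<\min\{b,\ u,\ \beta u\}.\tag{7}$$

*The actions.* Let $I=\{a:\theta_0(x,a)<u+b+d\}$. We have $\underline C_x=V-1/w$, where $w=4h/3+b-64h^2\varepsilon/9$ in the first case ($b\ge h/3$) and $w=u+b+d$ in the second. In both cases $0<w\le u+b+d$, so $I\supseteq\mathcal A_0^x(\underline C_x)$. Moreover,
$$\theta_0(x,a)\le z+b-d\qquad(a\in I).\tag{8}$$
This is immediate if $z=u+2d$. Otherwise $0.96<u+2d<0.8+2b$, so $b>0.08$ and $z+b-d>0.96+b/2>1$.

*The models.* In $\mathcal M_1$, give each $a\in I$ the rate
$$\theta=\min\{z,\ \theta_0(x,a)+b\},$$
and replace its entry and loop rewards by $\theta/z$. Its value is then exactly $1/z$. Leave the other actions unchanged. Their rates are at least $u+b+d\ge z$, so their values are at most $1/z$. Obtain $\mathcal M_{x,a}$ from $\mathcal M_1$ by lowering the rate of $(x,a)$ to $\theta-d$.

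Since $\theta\ge\min\{u,0.96\}>h+m$, (7) gives
$$h+h/450<\theta-d<\theta\le0.96.\tag{9}$$
Both rates therefore define probabilities in $(0,1)$. By (7) and (8), both lie within $b$ of $\theta_0(x,a)$. Also $1\ge\theta/z\ge u/(u+2d)\ge1-\beta$. Hence all the models lie in the ball.

*The two properties.* Substitute $q=(1-\theta)/\gamma$ and $q'=(1-\theta+d)/\gamma$. Using (9) and $d<12\varepsilon h^2$, we obtain
$$\rho(q,q')-1=\frac{d^2}{(1-\theta+d)(\theta-d-h)}\le\frac{144\,\varepsilon^2h^4}{0.04\cdot h/450}\le\kappa.$$
Finally, in $\mathcal M_{x,a}$ the action $a$ beats every other action at $x$ by at least
$$\frac{\theta}{z(\theta-d)}-\frac1z>\frac d{z^2}>\frac d{4u^2}=\varepsilon.\qquad∎$$

*Proof of Lemma 4.* Write $\rho=\rho(q,q')$, and let $\mathbb P''$ be the law of the run when the bias is $q''=q^2/(\rho q')$. The definition of $\rho$ gives $1-q''=(1-q)^2/(\rho(1-q'))$.

A halting run $\omega$ is a finite list of queries and answers followed by an output. Suppose the two outcomes of the distinguished pair occur $i$ and $j$ times in it, so that $t(\omega)=i+j$. Then $\mathbb P(\omega)=c(\omega)q^i(1-q)^j$. The factor $c(\omega)$ collects the algorithm's choices and all other answers, and does not depend on the bias. Hence $\mathbb P(\omega)^2=\rho^{\,t(\omega)}\mathbb P'(\omega)\mathbb P''(\omega)$, and Cauchy–Schwarz yields
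$$\sum_{\omega\in E}\mathbb P(\omega)\rho^{-t(\omega)/2}=\sum_{\omega\in E}\sqrt{\mathbb P'(\omega)\mathbb P''(\omega)}\le\sqrt{\mathbb P'(E)\,\mathbb P''(E)}\le\sqrt{\mathbb P'(E)}.\qquad∎$$
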